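\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}
\allowdisplaybreaks

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{example}{Example}
\newtheorem{condition}{Condition}

\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\vecc}{vec}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\amse}{amse}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cL}{\mathcal{L}}

\title{Prewhitening in errors-in-variables regression under information leakage: How large must the ensemble be?}
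\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study errors-in-variables regression with $p$ dependent observations whose covariance matrix is estimated from $n$ replicate errors. The replicates may depend on the regression data. For bandable covariance matrices with decay parameter $\alpha$, Qiu, Chen and Chen (2026) showed that the prewhitened estimator has the same limit law as with a known covariance matrix if $n\gg p^{\min\{2,1+1/(2\alpha)\}}$. We find the exact requirement. If the mutual information between the replicates and the data is at most $L$ and the correlation length is $k$, this limit law is attainable over the covariance class if and only if $n\gg k\min(1+L,p)$. In the bandable case the requirement is $n\gg p$ under arbitrary dependence, and only $n\to\infty$ under bounded leakage. Sufficiency is shown for an explicit weighting matrix, and necessity for all estimators. We also obtain the minimax rate at which the estimator with known covariance matrix can be approximated, with no logarithmic gap.
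\end{abstract}

\section{Introduction}
When the covariates of a linear model are measured with error, the coefficients are usually estimated by total least squares. Its theory for independent observations is classical \citep{Gle81,Ful87}. In the optimal fingerprinting method of climate science \citep{AT99,AS03}, the $p$ observations are dependent and their covariance matrix $\Sigma$ is unknown. It is estimated from an ensemble of $n$ control simulations, and the data are prewhitened with the estimate $\hat\Sigma$. Each simulation is costly. One would therefore like to know how many are needed to do as well as the \emph{oracle}, the estimator that prewhitens with $\Sigma$ itself.

The starting point of this paper is Theorem 3 of \citet{QCC26}. It states that the prewhitened estimator has the limit law of the oracle if
\begin{equation}\label{eq:QCC}
\|\Sigma\|\,\|\hat\Sigma^{-1}-\Sigma^{-1}\|=o_P(p^{-1/2}).
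\end{equation}
The theorem lets $\hat\Sigma$ depend on the data in any way, because observational information can leak into the design of the control simulations. Over the bandable class of \citet{CZZ10} with decay parameter $\alpha$, condition \eqref{eq:QCC} calls for $n/p^{\min\{2,1+1/(2\alpha)\}}\to\infty$. Their confidence regions without prewhitening need only $n/\log p\to\infty$, and they advise against prewhitening on this ground.

Other work takes the ensemble to be independent of the data. \citet{CCM24} discuss the roles of independence and consistency of $\hat\Sigma$ in feasible generalized least squares. For Gaussian errors and $n$ proportional to $p$, \citet{LCYZ23} prove asymptotic normality of total least squares with shrinkage weights. \citet{LL25,LL26a,LL26b} give consistent variance estimators and optimize over linear, polynomial and spiked families of weights. The limiting covariance matrices in these results are of sandwich form and in general differ from that of the oracle.

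Two questions remain. One is how the ensemble size must grow as one moves from independence to arbitrary dependence. The other is whether a given requirement belongs to the problem or only to the method, since a lower bound for estimating $\Sigma$ is not a lower bound for estimating the regression coefficients.

We answer both. Let $L$ bound the mutual information between the ensemble and the data, and put $\ell=\min(1+L,p)$. First, we show in Section \ref{sec:main} that the nonrandom part of the error in the weighting matrix need only vanish, while the random part need only be $o_P(\ell^{-1/2})$ (Theorem \ref{thm:general}). The case $L=\infty$ contains the theorem of \citet{QCC26}. Second, we construct a weighting matrix that matches the oracle when $n/(k\ell)\to\infty$, where $k$ is the correlation length (Theorem \ref{thm:upper}). Third, we prove in Section \ref{sec:efficiency} that no estimator approaches the oracle at a faster rate, and that none has its precision when $n/(k\ell)$ stays bounded (Theorem \ref{thm:lower}). The resulting ensemble sizes are compared in Section \ref{sec:cost}. Section \ref{sec:four} treats errors with four moments, and Appendices \ref{app:lemmas}--\ref{app:lower} contain the proofs.

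The upper bounds combine several known ideas. An orthogonal estimating equation tolerates a slowly converging nuisance estimate from an independent sample; see, e.g., \citet{CCD18}. Mutual information controls departures from independence \citep{RZ16,XR17,BMN18}. Our weighting matrix is the tapered local inverse of \citet{HN17}, with a safeguard added; see also \citet{LR20}. The contribution here is the exact trade-off between leakage and ensemble size, including the coupling of ensemble and data that proves it sharp.

\section{Main results}\label{sec:main}
We write $\|\cdot\|$ for the Euclidean or spectral norm and $\|\cdot\|_F$ for the Frobenius norm. The mutual information $\cI(\cdot\,;\cdot)$ is the Kullback--Leibler divergence of a joint law from the product of its marginals. Limits are taken as $p\to\infty$, and $c,C$ denote positive constants free of $p$. For a possibly random $R\ge0$, $Y=O_P(R)$ means that $\lim_{t\to\infty}\limsup_pP(\|Y\|>tR)=0$.

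We use the model of \citet{QCC26}. The observed $p\times(m+1)$ matrix is
\begin{equation}\label{eq:model}
W=(Z,y)=X\cB+\cE,\qquad \cB=(I_m,\beta),\qquad \var(\vecc\cE)=\Psi\otimes\Sigma,
\end{equation}
where $X$ is unobserved, $\Sigma$ is positive definite, and $\Psi=\diag(\Lambda,1)$ for a known positive semidefinite $\Lambda$. Both $m$ and $\Lambda$ are fixed. The coefficient $\beta$ may vary with $p$ provided it converges, and limiting quantities are evaluated at its limit. The ensemble $V=(v_1,\dots,v_n)$ has independent columns, each distributed as the last column of $\cE$. It need not be independent of $W$.

For a symmetric $p\times p$ matrix $A$, let $S_{ww}(A)=W^TAW/p$, with upper blocks $S_{zz}(A)$ and $S_{zy}(A)$. The weighted total least squares estimator is
\[
\hat\beta(A)=\hat S_{xx}^{-1}(A)S_{zy}(A),\qquad
\hat S_{xx}(A)=S_{zz}(A)-\Lambda/\lambda_{\max}(S_{ww}^{-1}(A)\Psi).
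\]
The oracle is $\hat\beta(\Sigma^{-1})$. In the following conditions $K$ is a constant.

\begin{condition}\label{c:moment}
(i) We have $E(\cE\mid X)=0$ and $\var(\vecc\cE\mid X)=\Psi\otimes\Sigma$, and $\zeta=\vecc(\Sigma^{-1/2}\cE)$ satisfies $\var(\zeta^TR\zeta\mid X)\le K\|R\|_F^2$ for every nonrandom matrix $R$; and (ii) $X^T\Sigma^{-1}X/p\to_PQ$ for a positive definite $Q$.
\end{condition}

\begin{condition}\label{c:subg}
Given $X$, we have $\vecc\cE=\Phi\xi$, where $\Phi\Phi^T=\Psi\otimes\Sigma$ and $\xi$ has independent entries with mean zero, variance one and sub-Gaussian norm at most $K$.
\end{condition}

Condition \ref{c:moment} follows from the assumptions of Theorem 3 of \citet{QCC26}. Under those assumptions their Corollary 1 gives
\begin{equation}\label{eq:oracle}
p^{1/2}\{\hat\beta(\Sigma^{-1})-\beta\}\overset{d}{\to}N(0,\Omega),\qquad
\Omega=\sigma^2Q^{-1}\big(Q+\Lambda-\sigma^{-2}\Lambda\beta\beta^T\Lambda\big)Q^{-1},
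\end{equation}
where $\sigma^2=1+\beta^T\Lambda\beta$; our $\Omega$ is their $\Omega^{**}$. The limit \eqref{eq:oracle} also holds under Condition \ref{c:moment} whenever $\cE$ is Gaussian given $X$ (Appendix \ref{app:lemmas}). We bound the distance to the oracle directly, so no mixing condition is needed below.

Throughout, $L\in[0,\infty]$ may depend on $p$, and
\[
\ell=\min(1+L,\,p).
\]
Our first result applies to any estimated weighting matrix.

\begin{theorem}\label{thm:general}
Let $A$ be a nonrandom symmetric matrix and $\hat A$ a random symmetric matrix with $\cI(W;\hat A)\le L$. Suppose that
\[
\Delta_0=\|\Sigma^{1/2}A\Sigma^{1/2}-I_p\|\to0\quad\text{and}\quad
\Delta_1=\|\Sigma^{1/2}(\hat A-A)\Sigma^{1/2}\|\to_P0.
\]
Under Conditions \ref{c:moment}--\ref{c:subg}, $\hat\beta(\hat A)$ exists with probability tending to one, $\hat S_{xx}(\hat A)\to_PQ$, and
\begin{equation}\label{eq:general}
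p^{1/2}\|\hat\beta(\hat A)-\hat\beta(\Sigma^{-1})\|=O_P(\Delta_0+\ell^{1/2}\Delta_1).
\end{equation}
Condition \ref{c:subg} can be dropped if $\ell=O(1)$ or $\ell=p$.
\end{theorem}

With $A=\Sigma^{-1}$ and $L=\infty$, the right side of \eqref{eq:general} vanishes under \eqref{eq:QCC}, which recovers Theorem 3 of \citet{QCC26}. If $L$ is bounded, their conclusion holds under their conditions with $o_P(1)$ in place of $o_P(p^{-1/2})$. The next example describes two intermediate situations.

\begin{example}
If $W$ and $V$ are jointly Gaussian with canonical correlations $\varrho_j$, then $\cI(W;V)=-\frac12\sum_j\log(1-\varrho_j^2)$. Leakage through $d$ modes, with correlations bounded away from one, thus has $L=O(d)$. If instead $V$ is independent of $W$, but the data are used to select one of $N$ weighting matrices built from $V$, then $\cI(W;\hat A)\le\log N$.
\end{example}

To pass from accuracy to ensemble size we need a covariance class. For real $x>0$, call a matrix $x$-banded if its $(i,j)$ entry vanishes whenever $|i-j|>x$. Let $\dist_x(\Sigma)$ be the spectral norm distance from $\Sigma$ to the $x$-banded matrices. Fix $\alpha>0$ and $M>1$. For an integer $1\le k\le p$, which may depend on $p$, let
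\[
\cF(k)=\big\{\Sigma:\ M^{-1}\le\lambda_{\min}(\Sigma)\le\lambda_{\max}(\Sigma)\le M,\ \ \dist_x(\Sigma)\le M(k/x)^\alpha\text{ for all }x>0\big\}.
\]
We call $k$ the correlation length. The class $\cF(p)$ restricts only the eigenvalues. For large $M$, the class $\cF(1)$ contains the bandable class of \citet{CZZ10} used by \citet{QCC26}, which is defined for constants $M_0>0$ and $M_1>1$ by
\begin{equation}\label{eq:CZZ}
M_1^{-1}\le\lambda_{\min}(\Sigma)\le\lambda_{\max}(\Sigma)\le M_1,\qquad
\max_j\sum_{i:|i-j|>l}|\sigma_{ij}|\le M_0l^{-\alpha}\quad(l=1,2,\dots).
\end{equation}

\begin{condition}\label{c:class}
(i) $\Sigma\in\cF(k)$ and $\cI(W;V)\le L$; and (ii) the rows of $X$ satisfy $E\|X_i\|^4\le K$.
\end{condition}

The weighting matrix is built from $\hat\Sigma=VV^T/n$ and an integer bandwidth $b\ge1$. For an interval $J\subset\{1,\dots,p\}$, let $J^+$ consist of the indices within distance $b$ of $J$, and let $\hat\Sigma_{J^+}$ be the corresponding principal submatrix. If $\lambda_{\min}(\hat\Sigma_{J^+})\ge1/(2M)$, let $\hat R_J$ be the $J\times J$ block of $(\hat\Sigma_{J^+})^{-1}$. Otherwise let $\hat R_J$ be the identity on $J$. In both cases extend $\hat R_J$ by zeros to a $p\times p$ matrix. Let $\mathcal J_h$ list the nonempty windows $\{t+1,\dots,t+h\}\cap\{1,\dots,p\}$, $t\in\mathbb Z$, with multiplicity, and set
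\begin{equation}\label{eq:weight}
\hat A_b=2\hat A^{(2b)}-\hat A^{(b)},\qquad \hat A^{(h)}=\frac1h\sum_{J\in\mathcal J_h}\hat R_J .
\end{equation}
The relevant ensemble size, rate and bandwidth are
\begin{equation}\label{eq:rate}
\nu=\max\Big(1,\frac{n}{k\ell}\Big),\qquad
r=\min\Big\{\nu^{-\alpha/(2\alpha+1)},\Big(\frac{p\ell}{n}\Big)^{1/2}\Big\},\qquad
b_*=\min\big\{p,\lceil k\nu^{1/(2\alpha+1)}\rceil\big\}.
\end{equation}
Since $k\le p$, we have $r\to0$ if and only if $n/(k\ell)\to\infty$.

\begin{theorem}\label{thm:upper}
Assume Conditions \ref{c:moment}--\ref{c:class} and $n/(k\ell)\to\infty$, and take $b=b_*$. Then $\hat\beta(\hat A_b)$ exists with probability tending to one, $\hat S_{xx}(\hat A_b)\to_PQ$, and
\[
p^{1/2}\|\hat\beta(\hat A_b)-\hat\beta(\Sigma^{-1})\|=O_P(r).
\]
In particular, $p^{1/2}\{\hat\beta(\hat A_b)-\beta\}\to_dN(0,\Omega)$ whenever \eqref{eq:oracle} holds.
\end{theorem}

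Substituting $\hat\beta(\hat A_b)$ and $\hat S_{xx}(\hat A_b)$ for $\beta$ and $Q$ estimates $\Omega$ consistently, so the usual confidence regions are asymptotically valid. Leakage enters the rate only by replacing $n$ with $n/\ell$.

Theorem \ref{thm:upper} is not a consequence of Theorem \ref{thm:general}. It allows $n=o(\log p)$, where $\Sigma$ cannot be estimated consistently in spectral norm. The matrix $\hat A_b$ may then be indefinite, which is harmless because only $S_{ww}(\hat A_b)$ is used. If an actual whitening transformation is wanted, one can use $\hat A^{(b)}$, which is always positive definite. With $b=\lceil k\nu^{1/2}\rceil$ it satisfies the theorem with $o_P(1)$ in place of $O_P(r)$; see Appendix \ref{app:upper}.

\subsection{Limits on statistical efficiency}\label{sec:efficiency}
We now show that Theorem \ref{thm:upper} cannot be improved, even for Gaussian data. Let $\mathcal P(\beta,Q)$ be the set of laws of $(X,W,V)$ in Model \eqref{eq:model} such that $\Sigma\in\cF(k)$, $\cI(W;V)\le L$, and
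\[
\vecc X\sim N(0,Q\otimes\Sigma)\quad\text{and}\quad\vecc\cE\sim N(0,\Psi\otimes\Sigma)\quad\text{are independent}.
\]
A \emph{local sequence} at $(\beta,Q)$ is a sequence of laws in $\mathcal P(\beta_p,Q_p)$ with $(\beta_p,Q_p)=(\beta,Q)+O(p^{-1/2})$. Every local sequence satisfies Conditions \ref{c:moment}--\ref{c:class} and \eqref{eq:oracle}. For an estimator $T=T_p(W,V)$ of $a^T\beta_p$, define along such a sequence
\[
\amse(T)=\lim_{t\to\infty}\limsup_{p\to\infty}E\min\{p(T-a^T\beta_p)^2,\,t\}.
\]
When $p^{1/2}(T-a^T\beta_p)$ has a limit law, this is its second moment. For the oracle it equals $a^T\Omega a$.

\begin{theorem}\label{thm:lower}
Fix $\beta$, a positive definite $Q$ and a nonzero $a\in\mathbb R^m$. Let $n$, $k$ and $L$ depend on $p$ in any way.

(i) There is a constant $c>0$ such that, for all large $p$,
\[
\inf_T\ \sup_{P\in\mathcal P(\beta,Q)}P\big\{p^{1/2}|T-a^T\hat\beta(\Sigma^{-1})|\ge cr\big\}\ge c,
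\]
where the infimum is over all measurable functions of $(W,V)$.

(ii) If $n/(k\ell)\not\to\infty$, then for every sequence of estimators $T$ there is a local sequence at $(\beta,Q)$ along which $\amse(T)>a^T\Omega a$. For $k=1$, the covariance matrices can be taken in the class \eqref{eq:CZZ}.
\end{theorem}

\begin{corollary}\label{cor:iff}
An estimator $\tilde\beta$ with $p^{1/2}(\tilde\beta-\beta_p)\to_dN(0,\Omega)$ along every local sequence at $(\beta,Q)$ exists if and only if
\[
\frac{n}{k\min(1+L,\,p)}\to\infty .
\]
\end{corollary}

The corollary follows at once from Theorems \ref{thm:upper} and \ref{thm:lower}(ii). The idea of the lower bound is as follows. Whitening with an estimated covariance matrix adds an error of order $(k/n)^{1/2}$ to each covariate value. A leakage of $\ell$ is enough to give each of these $p$ errors a correlation of order $(\ell/p)^{1/2}$ with the regression residual. This moves the normalized estimating equation by an amount of order $(k\ell/n)^{1/2}$. The proof arranges that the direction of the move cannot be recognized from $(W,V)$, while $W$ and $V$ keep exactly the required marginal laws.

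The factor $\ell^{1/2}$ in Theorem \ref{thm:general} is also sharp. Take $k=p$ and $n=\lceil p\ell\rceil$ with $\ell\to\infty$. The inverse sample covariance matrix has $\Delta_1=O_P(\ell^{-1/2})$ with $A=\Sigma^{-1}$, yet it fails to attain the oracle law along some local sequence. In particular, $o_P$ cannot be replaced by $O_P$ in \eqref{eq:QCC}.

\subsection{Consequences for computational cost}\label{sec:cost}
Table \ref{tab} lists the ensemble sizes for the two extreme classes. Although \eqref{eq:QCC} is sharp as a condition on the total error, it does not give the sharp ensemble size for bandable matrices. It requires the bias of $\hat\Sigma$ to be as small as its random error, whereas only the random error can carry leakage. For $\alpha\le1/2$, the range simulated by \citet{QCC26}, the requirement falls from $p^2$ to $p$ with no assumption on the dependence between $W$ and $V$. Under bounded leakage it no longer involves $p$.

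\begin{table}[ht]
\centering
\caption{The oracle law is attained when $n$ divided by the entry tends to infinity. For the last three columns this is also necessary.}\label{tab}
\begin{tabular}{lcccc}
\toprule
 & From \eqref{eq:QCC} & $L=\infty$ & General $L$ & $L=O(1)$\\
\midrule
Bandable ($k=1$) & $p^{\min\{2,1+1/(2\alpha)\}}$ & $p$ & $\min(1+L,p)$ & $1$\\
Unstructured ($k=p$) & $p^2$ & $p^2$ & $p\min(1+L,p)$ & $p$\\
\bottomrule
\end{tabular}
\end{table}

These results concern the cost of matching the oracle. They do not say that the oracle beats the unprewhitened estimator, which can fail by Example 2 of \citet{QCC26}. Nor do they exclude valid but wider confidence regions below the threshold. They are asymptotic, and we report no simulations. For small $\alpha$ the rate $r$ is slow, so there is no conflict with the under-coverage that \citet{QCC26} observed at $(p,n)=(572,223)$. Finally, $\hat A_{b_*}$ uses $M$, $k$, $\alpha$ and $L$, and we do not study adaptation to them.

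\section{Extension for errors with four moments}\label{sec:four}
For bandable matrices, the two ends of the leakage scale do not need sub-Gaussian tails or knowledge of $\alpha$.

\begin{theorem}\label{thm:four}
Assume Conditions \ref{c:moment} and \ref{c:class} with $k=1$, and let $\ell=O(1)$ or $\ell=p$. If $n/\ell\to\infty$ and $b=\min\{p,\lceil(n/\ell)^{1/3}\rceil\}$, then the conclusions of Theorem \ref{thm:upper} hold with $o_P(1)$ in place of $O_P(r)$.
\end{theorem}

Thus the sharp requirements, $n\to\infty$ under bounded leakage and $n/p\to\infty$ under arbitrary dependence, hold within the moment framework of \citet{QCC26}.

\appendix
\section{Useful lemmas}\label{app:lemmas}
Let $\gamma=(-\beta^T,1)^T$ and $\cL=(I_m,\Lambda\beta)$, so that $\cB\gamma=0$, $\cL\Psi\gamma=0$ and $\gamma^T\Psi\gamma=\sigma^2$. Define the limiting matrices
\[
\Gamma=\cB^TQ\cB+\Psi,\qquad H=\cL\cB^TQ=(I_m+\Lambda\beta\beta^T)Q,\qquad G=\cL\Gamma\cL^T .
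\]
The kernel of $\cB$ is spanned by $\gamma$, so $\Gamma$ is positive definite. Also $\det(\cL\cB^T)=\sigma^2$, so $H$ is invertible. From $\cL\Psi\cL^T=\cL\cB^T\Lambda$ and the Sherman--Morrison formula,
\begin{equation}\label{eq:sandwich}
\Omega=\sigma^2H^{-1}GH^{-T}.
\end{equation}
For a symmetric matrix $S$ of order $m+1$, put $\lambda(S)=1/\lambda_{\max}(S^{-1}\Psi)$ and $F(S)=\{S_{zz}-\lambda(S)\Lambda\}^{-1}S_{zy}$. Then $\hat\beta(A)=F(S_{ww}(A))$.

\begin{lemma}\label{lem:expand}
Let $S,S'\to_P\Gamma$ be symmetric, with $\cL S\gamma=O_P(p^{-1/2})$. Then $F(S)$ and $F(S')$ exist with probability tending to one, $S'_{zz}-\lambda(S')\Lambda\to_PQ$, and
\begin{align}
F(S)-\beta&=\{H^{-1}+o_P(1)\}\cL S\gamma,\label{eq:exp1}\\
F(S')-F(S)&=\{H^{-1}+o_P(1)\}\cL(S'-S)\gamma+O_P(p^{-1/2}\|S'-S\|).\label{eq:exp2}
\end{align}
\end{lemma}
\begin{proof}
We have $x^T\Gamma x\ge x^T\Psi x$ with equality at $x=\gamma$, so $\lambda(\Gamma)=1$. The function $\lambda(S)=1/\lambda_{\max}(\Psi^{1/2}S^{-1}\Psi^{1/2})$ is Lipschitz near $\Gamma$. This gives the first two assertions.

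We next use the estimating equation from the proof of Theorem 1 of \citet{QCC26}. Near $\Gamma$, the matrix $S-\lambda(S)\Psi$ is singular and its upper left block is invertible, so it annihilates $(-F(S)^T,1)^T$. Since $\cL\Psi\gamma=0$, it follows that
\[
\cL S\gamma=H(S)\{F(S)-\beta\},\qquad H(S)=\cL\{S-\lambda(S)\Psi\}(I_m,0)^T .
\]
Here $H(S)\to_PH$, and $H(\cdot)^{-1}$ is Lipschitz near $\Gamma$, uniformly for large $p$. This proves \eqref{eq:exp1}. For \eqref{eq:exp2}, write
\[
F(S')-F(S)=H(S')^{-1}\cL(S'-S)\gamma+\{H(S')^{-1}-H(S)^{-1}\}\cL S\gamma.\qedhere
\]
\end{proof}

Let $\tilde X=\Sigma^{-1/2}X$ and $\tilde\cE=\Sigma^{-1/2}\cE$. For a symmetric $p\times p$ matrix $D$, put $\tilde D=\Sigma^{1/2}D\Sigma^{1/2}$ and
\[
g(D)=p^{1/2}\cL S_{ww}(D)\gamma,\qquad \|D\|_X^2=\frac1p\big(\|\tilde D\tilde X\|_F^2+\|\tilde D\|_F^2\big).
\]
Whatever the dependence between $D$ and $W$,
\begin{equation}\label{eq:crude}
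\|g(D)\|\le Cp^{1/2}\|S_{ww}(D)\|,\qquad \|S_{ww}(D)\|\le\|\tilde D\|\,\|S_{ww}(\Sigma^{-1})\|.
\end{equation}
Condition \ref{c:moment}(ii) also gives $\|D\|_X=O_P(\|\tilde D\|)$.

\begin{lemma}\label{lem:decouple}
Let $D$ be a random symmetric matrix with $\cI((X,W);D)\le L<\infty$.

(i) Under Condition \ref{c:moment}, if $L=O(1)$, then $g(D)=O_P(\|D\|_X)$.

(ii) Under Conditions \ref{c:moment}--\ref{c:subg}, $g(D)=O_P\{(1+L)^{1/2}\|D\|_X+(1+L)p^{-1/2}\|\tilde D\|\}$.
\end{lemma}
\begin{proof}
Let $P^*$ be the product of the laws of $(X,W)$ and $D$. For any event $\mathcal A$, the data processing inequality gives
\begin{equation}\label{eq:change}
P(\mathcal A)\log\{1/P^*(\mathcal A)\}\le L+\log2 .
\end{equation}
If $l_j^T$ is the $j$th row of $\cL$, the $j$th entry of $p^{1/2}g(D)$ is
\[
l_j^T\cB^T\tilde X^T\tilde D\tilde\cE\gamma+\zeta^T(l_j\gamma^T\otimes\tilde D)\zeta .
\]
Work under $P^*$ and condition on $(X,D)$. Both terms are centered, the second because its mean is $l_j^T\Psi\gamma\,\tr\tilde D=0$. By Condition \ref{c:moment}(i), their variances are at most $C\|\tilde D\tilde X\|_F^2$ and $C\|\tilde D\|_F^2$. Thus $P^*(\|g(D)\|>t\|D\|_X)\le C/t^2$, and \eqref{eq:change} proves (i).

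Under Condition \ref{c:subg}, $\zeta=\tilde\Phi\xi$ with $\|\tilde\Phi\|^2=\|\Psi\|$. The Hoeffding and Hanson--Wright inequalities \citep[Theorems 2.6.3 and 6.2.1]{Ver18} state that, for nonrandom $v$ and $R$, each of
\[
|v^T\xi|\le Cx^{1/2}\|v\|,\qquad |\xi^TR\xi-\tr R|\le C(x^{1/2}\|R\|_F+x\|R\|)
\]
fails with probability at most $2e^{-x}$. Hence
\[
P^*\big\{\|g(D)\|>C(x^{1/2}\|D\|_X+xp^{-1/2}\|\tilde D\|)\big\}\le4me^{-x}.
\]
Take $x=t(1+L)$ with $t>\log(4m)$. By \eqref{eq:change}, the same event has $P$-probability at most $1/\{t-\log(4m)\}$. This proves (ii).
\end{proof}

Our theorems bound the information shared with $W$, not with $(X,W)$. This makes no difference. Their conclusions do not involve $X$, so we may redraw $X$ from its conditional law given $W$, conditionally independently of $V$ or $\hat A$. The conditions are preserved and the two mutual informations become equal. We do so in Appendices \ref{app:general} and \ref{app:upper}.

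Condition \ref{c:moment} and Chebyshev's inequality give $\tilde X^T\tilde\cE/p\to_P0$ and $\tilde\cE^T\tilde\cE/p\to_P\Psi$. Hence $S_{ww}(\Sigma^{-1})\to_P\Gamma$. Lemma \ref{lem:decouple}(i) gives $g(\Sigma^{-1})=O_P(1)$. So Lemma \ref{lem:expand} applies whenever $D=\hat A-\Sigma^{-1}$ satisfies $S_{ww}(D)\to_P0$. In that case $\hat\beta(\hat A)$ exists with probability tending to one, $\hat S_{xx}(\hat A)\to_PQ$, and
\begin{equation}\label{eq:master}
p^{1/2}\|\hat\beta(\hat A)-\hat\beta(\Sigma^{-1})\|=O_P\{\|g(D)\|+\|S_{ww}(D)\|\}.
\end{equation}

If $\cE$ is Gaussian given $X$, then $W\gamma\sim N(0,\sigma^2\Sigma)$ is independent of $W\cL^T$. Given the latter, $g(\Sigma^{-1})$ is centered Gaussian with covariance matrix $\sigma^2\cL S_{ww}(\Sigma^{-1})\cL^T\to_P\sigma^2G$. With \eqref{eq:sandwich} and \eqref{eq:exp1}, this proves \eqref{eq:oracle} in the Gaussian case.

\section{Proof of Theorem \ref{thm:general}}\label{app:general}
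Put $D_0=A-\Sigma^{-1}$ and $D_1=\hat A-A$. By \eqref{eq:crude}, $S_{ww}(D_0+D_1)=O_P(\Delta_0+\Delta_1)$, so \eqref{eq:master} applies. Since $D_0$ is nonrandom, Lemma \ref{lem:decouple}(i) gives $g(D_0)=O_P(\Delta_0)$. It remains to show that $g(D_1)=O_P(\ell^{1/2}\Delta_1)$. This follows from \eqref{eq:crude} if $\ell=p$, and from Lemma \ref{lem:decouple}(i) if $\ell=O(1)$. Under Condition \ref{c:subg} it follows for all $\ell<p$ from Lemma \ref{lem:decouple}(ii), because then $\ell=1+L$ and $\ell p^{-1/2}\le\ell^{1/2}$. \qed

\section{Proofs of Theorems \ref{thm:upper} and \ref{thm:four}}\label{app:upper}
Write $\Theta=\Sigma^{-1}$. The following lemma is a quantitative form of a known inverse-closedness property \citep{GK10}.

\begin{lemma}\label{lem:inverse}
If $\Sigma\in\cF(k)$, then $\dist_x(\Theta)\le C(k/x)^\alpha$ for all $x>0$, where $C$ depends only on $M$ and $\alpha$.
\end{lemma}
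\begin{proof}
Let $T=I_p-\Sigma/M$ and $\varrho=1-M^{-2}/2$. Then $\|T\|\le1-M^{-2}$ and $\Theta=M^{-1}\sum_{j\ge0}T^j$. For $j\ge1$, put $\delta=(jk/x)^\alpha$ and choose an $(x/j)$-banded $T_j$ with $\|T-T_j\|\le\delta$. The power $T_j^j$ is $x$-banded. If $\delta\le M^{-2}/2$, then $\|T_j\|\le\varrho$ and $\|T^j-T_j^j\|\le j\varrho^{j-1}\delta$. Otherwise $\|T^j\|\le2M^2\varrho^j\delta$. In both cases $\dist_x(T^j)\le2M^2j^{1+\alpha}\varrho^{j-1}(k/x)^\alpha$. Summing over $j$ proves the lemma.
\end{proof}

\emph{Averages over windows.} Let $D=h^{-1}\sum_{J\in\mathcal J_h}D_J$, where each $D_J$ is a random symmetric matrix supported on $J\times J$. Grouping the windows by $t$ modulo $h$ shows that $D$ is the mean of $h$ block diagonal matrices, and that $\sum_J|J|=hp$. Let $W_J$ and $X_J$ consist of the rows in $J$. By convexity,
\[
\|S_{ww}(D)\|\le\frac1{hp}\sum_J\|D_J\|\|W_J\|_F^2,\qquad
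\|D\|_X^2\le\frac C{hp}\sum_J\|D_J\|^2(\|X_J\|_F^2+|J|).
\]
Condition \ref{c:moment}(i), applied with $R$ of rank one, bounds the fourth moments of the entries of $\cE$. Hence $E\|W_J\|_F^4+E\|X_J\|_F^4\le C|J|^2$. The block structure and the Cauchy--Schwarz inequality now give
\begin{equation}\label{eq:windows}
\begin{gathered}
\|D\|\le\max_J\|D_J\|,\qquad E\|S_{ww}(D)\|\le C\max_J(E\|D_J\|^2)^{1/2},\\
E\|D\|_X^2\le C\max_J(E\|D_J\|^4)^{1/2}.
\end{gathered}
\end{equation}
No independence is used here. The maxima in the last two bounds lie outside the expectations, which is why no factor $\log p$ will appear.

\emph{The nonrandom error.} Define $R_J$, $A^{(h)}$ and $A_b$ as in \eqref{eq:weight}, with $\Sigma$ in place of $\hat\Sigma$. Let $O$ be the complement of $J^+$. Block inversion gives
\[
R_J=\Theta_{JJ}-\Theta_{JO}\Theta_{OO}^{-1}\Theta_{OJ}.
\]
Every $b$-banded matrix vanishes on $J\times O$. Thus $\|\Theta_{JO}\|\le\min\{M,\dist_b(\Theta)\}$ and $\|R_J-\Theta_{JJ}\|\le M^2\dist_b(\Theta)$.

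The map $\Pi_h\Theta=h^{-1}\sum_{J\in\mathcal J_h}\Theta_{JJ}$ is a contraction in spectral norm and multiplies the $(i,j)$ entry by $(1-|i-j|/h)_+$. Therefore $2\Pi_{2b}-\Pi_b$ has norm at most three and fixes the $b$-banded matrices. By Lemma \ref{lem:inverse},
\[
\|A_b-\Theta\|\le(3M^2+4)\dist_b(\Theta)\le C(k/b)^\alpha1(b<p).
\]
Lemma \ref{lem:decouple}(i) and \eqref{eq:crude} then yield
\begin{equation}\label{eq:bias}
\|g(A_b-\Theta)\|+\|S_{ww}(A_b-\Theta)\|=O_P\{(k/b)^\alpha1(b<p)\}.
\end{equation}

\emph{The random error.} Fix $h\in\{b,2b\}$, and let $D=\hat A^{(h)}-A^{(h)}$ and $D_J=\hat R_J-R_J$. We claim that
\begin{equation}\label{eq:local}
\|D_J\|\le\min\{3M,\ 4M^2\|\hat\Sigma_{J^+}-\Sigma_{J^+}\|\}.
\end{equation}
If $\lambda_{\min}(\hat\Sigma_{J^+})\ge1/(2M)$, this follows from the identity $B^{-1}-A^{-1}=B^{-1}(A-B)A^{-1}$. Otherwise $\|\hat\Sigma_{J^+}-\Sigma_{J^+}\|\ge1/(2M)$ and $\|D_J\|\le2M$.

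\begin{proof}[Proof of Theorem \ref{thm:upper}]
Let $\delta=(b/n)^{1/2}$, which tends to zero. For $n$ independent isotropic vectors in $\mathbb R^d$ with bounded sub-Gaussian norm, the sample second moment matrix is within $C\max(y,y^2)$ of $I_d$ with probability at least $1-2e^{-x^2}$, where $y=(d^{1/2}+x)/n^{1/2}$ \citep[Theorem 4.6.1]{Ver18}. By Condition \ref{c:subg}, this applies to the standardized restrictions of $v_1,\dots,v_n$ to $J^+$, with $d\le4b$. Integrating the tail and using \eqref{eq:local} gives $E\|D_J\|^4\le C\delta^4$. Hence $S_{ww}(D)=O_P(\delta)$ by \eqref{eq:windows}. We show that
\begin{equation}\label{eq:fluct}
g(D)=O_P(\ell^{1/2}\delta).
\end{equation}

For $\ell=p$ this follows from \eqref{eq:crude}. For $\ell<p$, let $\theta=\delta(p/\ell)^{1/2}$ and write $D=D'+D''$, where $D'$ keeps the windows with $\|D_J\|\le\theta$. The matrix $D'$ is a function of $V$. By \eqref{eq:windows}, $\|D'\|\le\theta$ and $\|D'\|_X=O_P(\delta)$. Lemma \ref{lem:decouple}(ii) gives
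\[
g(D')=O_P(\ell^{1/2}\delta+\ell p^{-1/2}\theta)=O_P(\ell^{1/2}\delta).
\]
For the other windows, $E\{\|D_J\|^21(\|D_J\|>\theta)\}\le C\delta^4/\theta^2=C\delta^2\ell/p$. So \eqref{eq:crude} and \eqref{eq:windows} give $g(D'')=O_P(\ell^{1/2}\delta)$, which proves \eqref{eq:fluct}.

Combining \eqref{eq:master}, \eqref{eq:bias} and \eqref{eq:fluct}, we obtain
\[
p^{1/2}\|\hat\beta(\hat A_b)-\hat\beta(\Sigma^{-1})\|=O_P\{(k/b)^\alpha1(b<p)+(b\ell/n)^{1/2}\}.
\]
For $b=b_*$ we have $b\le\min\{p,2k\nu^{1/(2\alpha+1)}\}$, so the second term is at most $2^{1/2}r$. If $b<p$, then $b\ge k\nu^{1/(2\alpha+1)}$ and the first term is at most the second.
\end{proof}

For the positive definite matrix $\hat A^{(b)}$ with $b=\lceil k\nu^{1/2}\rceil$, the bound \eqref{eq:fluct} is unchanged and $b\ell/n\to0$. If $B$ is $x$-banded for an integer $x\le b$, then $B-\Pi_bB=(x/b)(B-\Pi_xB)$. Hence $\|A^{(b)}-\Theta\|\le C\{\dist_x(\Theta)+x/b\}$, which vanishes for $x=\lceil k\nu^{1/4}\rceil$. This proves the statement made after Theorem \ref{thm:upper}.

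\begin{proof}[Proof of Theorem \ref{thm:four}]
Here $b\to\infty$ and $b^2\ell/n\to0$, and \eqref{eq:bias} is $o_P(1)$. Bounded fourth moments give $E\|\hat\Sigma_{J^+}-\Sigma_{J^+}\|_F^2\le Cb^2/n$. By both bounds in \eqref{eq:local}, $E\|D_J\|^2+E\|D_J\|^4\le Cb^2/n$. Thus \eqref{eq:windows} gives $S_{ww}(D)=O_P(bn^{-1/2})$ and $\|D\|_X=o_P(1)$. It follows that $g(D)=o_P(1)$, by \eqref{eq:crude} if $\ell=p$ and by Lemma \ref{lem:decouple}(i) if $\ell=O(1)$. Now apply \eqref{eq:master}.
\end{proof}

\section{Proof of Theorem \ref{thm:lower}}\label{app:lower}
We use Le Cam's method of comparing two mixtures. For laws with densities $f_1$ and $f_2$, let $\mathsf h^2=\frac12\int(f_1^{1/2}-f_2^{1/2})^2$. This quantity is subadditive over products, and the total variation distance is at most $(2\mathsf h^2)^{1/2}$. For $N(\mu,I)$ and $N(-\mu,I)$ we have $\mathsf h^2=1-\exp(-\|\mu\|^2/2)\le\|\mu\|^2/2$. We first need a bounded prior that changes little under translation.

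\begin{lemma}\label{lem:prior}
For every $s\ge1$ and $\rho>0$, there is a density $f^2$ on the $s\times s$ matrices, supported on $\{\|B\|\le\rho\}$, with $f\ge0$ and $\int\{f(B+D)-f(B)\}^2dB\le72s\rho^{-2}\|D\|_F^2$ for all $D$.
\end{lemma}
\begin{proof}
By scaling, take $\rho=1$. Let $\varphi$ be the density of a matrix with independent $N(0,1/(64s))$ entries. A standard Gaussian $s\times s$ matrix has expected norm at most $2s^{1/2}$ \citep[Theorem 7.3.1]{Ver18}. Hence $\{\|B\|\le1/2\}$ has $\varphi$-probability at least $1/2$. Let $\psi(B)=\min\{1,2(1-\|B\|)_+\}$ and $f=\psi\varphi^{1/2}/z$, where $z^2=\int\psi^2\varphi\ge1/2$. The function $\psi$ is bounded by one and is $2$-Lipschitz in Frobenius norm. Therefore
\[
z\|f(\cdot+D)-f\|_{L_2}\le2\|D\|_F+\|\varphi^{1/2}(\cdot+D)-\varphi^{1/2}\|_{L_2}\le(2+4s^{1/2})\|D\|_F.\qedhere
\]
\end{proof}

\emph{Step 1: coordinates.} Rescale $a$ so that $a^T\Omega a=1$. By \eqref{eq:sandwich} and $\cL\Gamma\gamma=0$, the vectors $\sigma\cL^TH^{-T}a$ and $\gamma/\sigma$ are orthonormal for the inner product given by $\Gamma$. Take them as the first and last columns of a matrix $U$ with $U^T\Gamma U=I_{m+1}$. For every $S$,
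\begin{equation}\label{eq:entry}
a^TH^{-1}\cL S\gamma=(U^TSU)_{1,m+1}.
\end{equation}
Put $Y=WU$. To specify a member of $\mathcal P(\beta,Q)$, it suffices to construct $(Y,V)$ so that each of $Y$ and $V$ has independent $N(0,\Sigma)$ columns, $\Sigma\in\cF(k)$, and $\cI(Y;V)\le L$. Indeed, $\vecc W$ then has the required law $N(0,\Gamma\otimes\Sigma)$, and $X$ can be drawn from its conditional law given $W$.

\emph{Step 2: covariance matrices.} For a small constant $c_0\in(0,1)$, let
\[
s=\max\{2m+4,\lfloor b_*/2\rfloor\},\qquad q=\lfloor p/(2s)\rfloor,\qquad \rho=c_0(k/b_*)^\alpha .
\]
Then $\rho\le c_0$ and $b_*/3\le s\le(2m+4)b_*$. For large $p$ we also have $p/4\le qs\le p/2$. Let $\Sigma$ be block diagonal, with $q$ blocks of the form
\[
\begin{pmatrix}I_s&0\\B&I_s\end{pmatrix}\begin{pmatrix}I_s&B^T\\0&I_s\end{pmatrix},\qquad\|B\|\le\rho,
\]
followed by an identity block. Each of the $q$ blocks has its own $B$. The matrix $\Sigma$ is $2s$-banded and $\|\Sigma-I_p\|\le2\rho$. Hence $\Sigma\in\cF(k)$ if $c_0$ is small enough in terms of $m$, $\alpha$ and $M$.

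Put $\omega=\min\{\rho,(s\ell/n)^{1/2}\}$. By \eqref{eq:rate}, $(k/b_*)^\alpha\ge2^{-\alpha}r$ and $(b_*\ell/n)^{1/2}\ge r$, so $\omega\ge cr$. For a constant $c_1\in(0,1/4]$ chosen below, set
\[
t=c_1\omega,\qquad\tau=p^{-1/2}t,\qquad\kappa=\tau\,1(L\ge1).
\]

\emph{Step 3: two couplings.} We define one law for each sign $\pm$. Different blocks are independent, and in the final identity block all entries of $Y$ and $V$ are independent standard normal. In each other block, take independent standard Gaussian matrices $Y_1,\Xi$ of size $s\times(m+1)$ and $V_1,\Upsilon_0$ of size $s\times n$. Let $\eta$ be the last column of $\Xi$, and let $d_0=Y_1(Y_1^TY_1)^{-1}e_1$, where $e_j$ is the $j$th standard basis vector. Define
\[
\iota=1\{\|d_0\|^2\le8/s,\ \|V_1^Td_0\|^2\le8n/s\},\qquad d=\iota d_0,\qquad w=\kappa V_1^Td .
\]
Since $\|d_0\|^{-2}\sim\chi^2_{s-m}$, we have $E\|d_0\|^2\le2/s$ and $E\|V_1^Td_0\|^2\le2n/s$. Markov's inequality gives $E\iota\ge1/2$. Moreover,
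\begin{equation}\label{eq:w}
d^TY_1=\iota e_1^T,\qquad\|w\|^2\le\frac{8t^2n}{sp}\le\frac{\ell}{2p}\le\frac12 .
\end{equation}
The first $s$ rows of the block of $(Y,V)$ are $(Y_1,V_1)$. The last $s$ rows are
\begin{equation}\label{eq:coupling}
Y_2=BY_1+\Xi,\qquad V_2=BV_1+\Upsilon,\qquad\text{where }\Upsilon=\pm\eta w^T+\Upsilon_0(I_n-ww^T)^{1/2}.
\end{equation}
Given $(Y_1,V_1)$, the matrix $\Upsilon$ is standard Gaussian. So $Y$ and $V$ have the required marginal laws.

If $L<1$, then $w=0$ and $Y$ is independent of $V$. In general, $V_1$ is independent of $Y$, and given $(Y,V_1)$ the rows of $\Upsilon$ are independent with laws $N(\pm\eta_iw,I_n-ww^T)$. The divergence of this law from $N(0,I_n)$ is
\[
\tfrac12\{(\eta_i^2-1)\|w\|^2-\log(1-\|w\|^2)\}.
\]
Its expectation is at most $E\|w\|^2$, because $\eta$ is independent of $w$ and $\|w\|^2\le1/2$. For $L\ge1$, the chain rule and \eqref{eq:w} therefore give $\cI(Y;V)\le qs\ell/(2p)\le\ell/4\le L$. Thus, for either sign and all choices of the matrices $B$, we have a member of $\mathcal P(\beta,Q)$.

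\emph{Step 4: the two mixtures are close.} Draw the matrices $B$ from the prior of Lemma \ref{lem:prior}, independently of each other and of the Gaussian matrices above. Under the sign $\pm$, define in each block
\[
B'=B\pm\tau\eta d^T,\qquad\Xi'=\Xi\mp\tau\iota\eta e_1^T,\qquad\Upsilon'=\Upsilon\mp\tau\eta d^TV_1 .
\]
By \eqref{eq:w}, $Y_2=B'Y_1+\Xi'$ and $V_2=B'V_1+\Upsilon'$. Let $\mathcal Z$ collect $(Y_1,V_1,B',\Xi',\Upsilon')$ over the $q$ blocks, together with the data in the identity block, and let $P_\pm$ be its law. The observation $(W,V)$ is the same function of $\mathcal Z$ under both signs.

Condition on the identity block and, in the other blocks, on $Y_1$, $V_1$ and all columns of $\Xi'$ except the first. These variables include $\eta$ and have the same law under both signs. In each block, the three remaining components of $\mathcal Z$ are conditionally independent:
\begin{itemize}
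\item $B'$ follows the prior translated by $\pm\tau\eta d^T$;
\item the first column of $\Xi'$ is $N(\mp\tau\iota\eta,I_s)$;
\item $\Upsilon'$ equals $\Upsilon_0(I_n-ww^T)^{1/2}$ for both signs if $L\ge1$, and $\Upsilon_0\mp\tau\eta d^TV_1$ if $L<1$.
\end{itemize}
By Lemma \ref{lem:prior}, the contribution of one block to the conditional $\mathsf h^2$ is at most
\[
C\tau^2\|\eta\|^2\big\{s\rho^{-2}\|d\|^2+1+1(L<1)\|V_1^Td\|^2\big\}\le C\tau^2\|\eta\|^2\Big(\frac1{\rho^2}+\frac n{s\ell}\Big),
\]
where we used $\ell<2$ when $L<1$. Summing over the blocks and taking expectations gives $\mathsf h^2(P_+,P_-)\le Ct^2/\omega^2=Cc_1^2$. Fix $c_1$ so that the total variation distance between $P_+$ and $P_-$ is at most $2^{-8}$.

\emph{Step 5: the two oracles are far apart.} Under the sign $\pm$, a block contributes
\[
Y_1^TY_1+\Xi^T\Xi=Y_1^TY_1+(\Xi'\pm\tau\iota\eta e_1^T)^T(\Xi'\pm\tau\iota\eta e_1^T)
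\]
to $pU^TS_{ww}(\Sigma^{-1})U$. The right side defines two functions $S_\pm$ of $\mathcal Z$ such that $S_{ww}(\Sigma^{-1})=S_\pm$ under $P_\pm$. They satisfy
\[
U^T(S_+-S_-)U=\frac{2\tau}p\sum_{\text{blocks}}\iota\,(e_1\eta^T\Xi'+\Xi'^T\eta e_1^T).
\]
Under $P_+$ this matrix is $O_P(\tau)$. Its $(1,m+1)$ entry is $2\tau R$, where $R=p^{-1}\sum_{\text{blocks}}\iota\|\eta\|^2$. Also $pS_+$ is Wishart with $p$ degrees of freedom and scale $\Gamma$, so Lemma \ref{lem:expand} applies with $(S,S')=(S_+,S_-)$. Put $\phi_\pm=p^{1/2}a^TF(S_\pm)$, with value zero where undefined. By \eqref{eq:exp2} and \eqref{eq:entry},
\[
\phi_+-\phi_-=2tR+o_P(t)\quad\text{under }P_+ .
\]
We have $ER\ge qs/(2p)\ge1/8$ and $ER^2\le qs(qs+2)/p^2\le1/2$. The Paley--Zygmund inequality gives $P_+(R\ge1/16)\ge2^{-7}$. For any $T$, the triangle inequality and Step 4 now give
\begin{align*}
&P_+(|p^{1/2}T-\phi_+|\ge t/20)+P_-(|p^{1/2}T-\phi_-|\ge t/20)\\
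&\qquad\ge P_+(|\phi_+-\phi_-|\ge t/10)-2^{-8}\ \ge\ 2^{-8}-o(1),
\end{align*}
where the $o(1)$ does not depend on $T$. Each probability on the left is an average over the prior. So, for large $p$, some sign and some choice of the matrices $B$ give a law $P\in\mathcal P(\beta,Q)$ with
\begin{equation}\label{eq:bad}
P\big\{p^{1/2}|T-a^T\hat\beta(\Sigma^{-1})|\ge t/20\big\}\ge2^{-10}.
\end{equation}
Since $t\ge cr$, this proves (i).

\emph{Step 6: a parametric submodel.} For (ii), fix $T$. For each large $p$, fix a sign and matrices $B$ for which \eqref{eq:bad} holds, and call the resulting law $P_0$. Since $r\not\to0$,
\begin{equation}\label{eq:notequiv}
p^{1/2}\{T-a^T\hat\beta(\Sigma^{-1})\}\text{ does not tend to zero in $P_0$-probability}.
\end{equation}
Let $\beta_\theta=\beta+\theta\Omega a$ and $Q_\theta=Q+\theta\dot Q$. Write $\Gamma_\theta$ for the corresponding $\Gamma$, and $\dot\Gamma$ for its derivative at $\theta=0$. The matrices $\cL$, $\gamma$ and $U$ keep their values at $\theta=0$. As $\cL\cB^T$ is invertible, we can choose a symmetric $\dot Q$ with $\cL\dot\Gamma\cL^T=0$. Differentiation gives $\gamma^T\dot\Gamma\gamma=0$ and
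\[
\cL\dot\Gamma\gamma=H\Omega a=\sigma\cL\Gamma Ue_1 .
\]
The first $m$ columns of $U$ are $\Gamma$-orthogonal to $\gamma$, so they lie in the range of $\cL^T$. It follows that $U^T\dot\Gamma U=e_1e_{m+1}^T+e_{m+1}e_1^T$.

For fixed $u\in\mathbb R$ and $\theta=up^{-1/2}$, let $P_u$ be the law under which $\vecc W\sim N(0,\Gamma_\theta\otimes\Sigma)$ and $V$ has the same conditional law given $W$ as under $P_0$. The likelihood ratio depends only on the rows of $\Sigma^{-1/2}WU$, which are independent $N(0,U^T\Gamma_\theta U)$. The score of a row at $\theta=0$ is the product of its first and last entries, and has variance one. By local asymptotic normality \citep[Theorem 7.2]{vdV98} and \eqref{eq:entry}, under $P_0$,
\begin{equation}\label{eq:LAN}
\log\frac{dP_u}{dP_0}=uZ_p-\frac{u^2}2+o_P(1),\qquad Z_p=a^TH^{-1}g(\Sigma^{-1})\overset d\to N(0,1).
\end{equation}

Under $P_u$ the marginal law of $V$ is slightly wrong, and we correct it. The vector $\eta$, computed as the last column of $Y_2-BY_1$, is still independent of $(Y_1,V_1)$. Its law is $N(0,\varsigma^2I_s)$, where $\varsigma^2=\gamma^T\Gamma_\theta\gamma/\sigma^2=1+O(p^{-1})$. Let $\bar P_u$ be the law obtained by using $\eta/\varsigma$ in place of $\eta$ in the formula for $\Upsilon$ in \eqref{eq:coupling}. The bound \eqref{eq:w} holds surely, so the checks of the law of $V$ and of the mutual information in Step 3 apply unchanged. Thus $\bar P_u$ defines a member of $\mathcal P(\beta_\theta,Q_\theta)$, and these laws form a local sequence. The Kullback--Leibler divergence of $\bar P_u$ from $P_u$ is
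\[
\frac12\sum_{\text{blocks}}E\Big\{(1-\varsigma^{-1})^2\|\eta\|^2\frac{\|w\|^2}{1-\|w\|^2}\Big\}\le p(\varsigma-1)^2\to0 .
\]
Hence $\amse(T)$ is the same along $\bar P_u$ and $P_u$.

\emph{Step 7: conclusion.} Suppose that $\amse(T)\le1$ along $\bar P_u$ for every $u$. We apply the admissibility argument of \citet{Haj72}. The sequence $p^{1/2}(T-a^T\beta)$ is tight under $P_0$. Take any subsequence along which it converges jointly with $Z_p$, say to $(T_\infty,Z_\infty)$. By \eqref{eq:LAN} and Le Cam's third lemma, the pair also converges under $P_u$. In that limit $Z_\infty\sim N(u,1)$, and the law of $T_\infty$ given $Z_\infty$ does not depend on $u$. Since $a^T\beta_\theta=a^T\beta+up^{-1/2}$, our supposition gives $E_u(T_\infty-u)^2\le1$ for every $u$.

If $T_\infty\ne Z_\infty$ with positive probability, strict convexity shows that $(T_\infty+Z_\infty)/2$ has risk below one for every $u$. So does its conditional expectation given $Z_\infty$. This contradicts the admissibility of $Z_\infty$ as an estimator of a univariate normal mean. Hence $T_\infty=Z_\infty$ almost surely. As the subsequence was arbitrary, $p^{1/2}(T-a^T\beta)=Z_p+o_P(1)$ under $P_0$. By \eqref{eq:exp1}, the oracle has the same expansion, which contradicts \eqref{eq:notequiv}. Therefore $\amse(T)>1=a^T\Omega a$ along some $\bar P_u$.

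Finally, let $k=1$ and restrict attention to a subsequence on which $n/\ell$ is bounded. There $s$ is bounded, $\Sigma$ is $2s$-banded, and $\|\Sigma-I_p\|\le2c_0$. Decreasing the constant $c_0$ puts $\Sigma$ in the class \eqref{eq:CZZ}, and the argument above applies along this subsequence. For the other values of $p$, take $\Sigma=I_p$ and $V$ independent of $W$. This proves (ii). \qed

\end{document}
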